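\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\parskip \baselineskip
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\cl}{\mathrm{cl}}

\title{Compression with weighted wildcards:\\
Boolean functions that tolerate many variable orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize A cardinality constraint has a small ordered Binary Decision Diagram (BDD) under every variable ordering. We prove a converse. Suppose a Boolean function $\varphi$ of $n\le s$ variables has a BDD with at most $s$ nodes for at least a fraction $1/s$ of all orderings. Then, for every $x$, the value $\varphi(x)$ is determined by the Hamming-weights of $x$ on $O(\log^5 s)$ adaptively chosen sets of positions. Moreover the models of $\varphi$, and likewise those of any fixed Hamming-weight, form a disjoint union of $2^{O(\log^5 s)}$ rows made of fixed bits and integer-weighted cardinality wildcards. Some such functions need $2^{\Omega(\log^2 s)}$ rows.}
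\end{quote}

\section{Introduction}

We start with two ways in which a Boolean function $\varphi:\{0,1\}^n\to\{0,1\}$ can be simple. The results are outlined in 1.1, and earlier work is discussed in 1.2.

The first way concerns Binary Decision Diagrams (BDD's), which here are always ordered [K]. The {\it width} of a variable ordering is the largest number of distinct subfunctions obtained by fixing the variables of one initial segment in all possible ways. If an ordering has width $w$, then its reduced BDD $B$ satisfies $w\le |B|\le nw+2$. Call $\varphi$ {\it $(w,p)$-tolerant} if at least a fraction $p>0$ of the $n!$ orderings have width at most $w$.

The second way concerns counting. Write $x_S$ for the restriction of a bitstring $x$ to a set $S$ of positions, and $H(x_S)$ for its Hamming-weight. A {\it weighing} of an unknown $x$ is a query that names $S$ and receives $H(x_S)$. A {\it weighted wildcard} on a set $U$ of positions is a condition
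$$\sum_{i\in U}f(i)\,x_i=t$$
with integers $f(i)$ and $t$. A {\it weighted row} is a set of bitstrings obtained by fixing some bits, splitting the other positions into disjoint blocks, and imposing one weighted wildcard on each block. If all weights are 1, we get the wildcard $g_t\cdots g_t$ and the {\it 01g-rows} of Wild and Semegni [WS].

A weighted wildcard with small weights has small width under every ordering, since it suffices to remember a partial sum. This is why, in [WS, 3.2.2], the model set $\Mod(\varphi)$ of an arbitrary BDD can be cut down to
$$\Mod(\varphi,k):=\{x\in\Mod(\varphi):\ H(x)=k\}.$$
A footnote of [WS] proposes weight functions as the next step. We ask what lies beyond them: which constraints owe their small BDD's to no particular ordering? It turns out that, at quasi-polynomial cost, all of them are assembled from weighted wildcards.

{\bf 1.1} Let $\varphi$ be $(w,p)$-tolerant and put $s:=\max(n,w,1/p)$. Section 2 collects basic facts and examples. Section 3 shows how weights emerge from a function that is not defined in terms of any.

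The main Theorem is in 4.2. It states that $O(\log^5 s)$ weighings determine $\varphi(x)$, and that $\Mod(\varphi)$ and all sets $\Mod(\varphi,k)$ are disjoint unions of $2^{O(\log^5 s)}$ weighted rows. These statements are exact and hold for all inputs. Given $w$ and $p$, the rows can be calculated from a BDD $B$ of $\varphi$ in {\it any} ordering in time $2^{O(\log^5 s)}|B|^{O(1)}$. If only 01g-rows are admitted, then $2^{O(\log^5 s+w\log^2 n)}$ rows suffice. One step of the proof is deferred to Section 5.

Three corollaries follow in 4.3. One characterizes the functions whose BDD's have quasi-polynomial size under all orderings. Another extends the counting of $k$-models to arbitrary tolerant side constraints. The third concerns total functions of a set that are computed exactly by a deterministic one-pass streaming algorithm with $c\ge\log n$ bits. For them, deletions can be handled by a nonuniform algorithm whose passes and memory are polynomial in $c$.

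Section 6 shows that the number of weighted rows is not polynomial in $s$, and that the number of 01g-rows can be exponential in $w$. The constants in our proofs are large, and no claim about practical running times is made.

{\bf 1.2} Functions of polynomial width under all orderings are the {\it nice} functions of Wegener [We, Sec.\ 5.3]. They reappear as {\it slim} constraints in [CSZ], whose list of examples comprises clauses, modular sums, thresholds with small weights, symmetric functions, and functions of few variables. The closest structural result is Szegedy's [S]: families of {\it constant} width under {\it all} orderings are those computed by programs over a fixed finite commutative monoid. Tesson and Th\'erien [TT] classify the regular languages by their communication complexity under the worst partition of the positions. We know of no published structure theorem for arbitrary functions of growing width, or for functions having only a small fraction of good orderings.

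For data streams {\it with} deletions, the works [G], [LNW], [KP] turn small-space algorithms into linear sketches. The idea of reading two inputs that reach the same state as a linear relation comes from there. Those arguments subtract one input from another and allow entries outside $\{0,1\}$. Neither is possible for a BDD, and Section 3 supplies a substitute. For streams without deletions, [FMSSS] obtains summaries that can be merged, but they are not linear.

Three further ideas are borrowed. We use the Steinitz lemma to keep counters bounded, as is done in integer programming [EW]. Setting aside small gadgets that later take up discrepancies is the absorbing method [RRS]. The alternative in Section 5, that one either finds a gadget or learns many bits, is in the spirit of hypergraph containers [BMS], [ST].

\section{Equivalent assignments and tolerant functions}

Throughout, $n,w\ge2$, and $\log$ has base 2. We identify variables with their indices. Until the end of Section 5 we fix
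$$L:=\log s,\qquad m:=\lceil 200\log w\rceil,\qquad J:=\lceil 200\ln(1/p)\rceil+1 .$$
Both $m$ and $J$ are $O(L)$. Except where BDD's or models are mentioned, functions may take values in any finite set.

{\bf 2.1} Let $\psi$ be a function on $\{0,1\}^P$ and let $S\subseteq P$. Two assignments $y,y'\in\{0,1\}^S$ are {\it equivalent}, written $y\sim y'$, if $\psi(y,z)=\psi(y',z)$ for all $z\in\{0,1\}^{P\setminus S}$. Let $\cl(\psi,S)$ be the number of equivalence classes. The width of an ordering is thus the maximum of $\cl(\psi,S)$ over its initial segments $S$. For every assignment $u$ to further variables,
\begin{equation}
y\sim y'\quad\Longrightarrow\quad (y,u)\sim(y',u). \tag{1}
\end{equation}
Let $\psi'$ be a {\it restriction} of $\psi$, obtained by fixing the variables of a set $F$ to values $c$. If $y,y'\in\{0,1\}^{S\setminus F}$ and $(y,c_{S\cap F})\sim(y',c_{S\cap F})$ for $\psi$, then $y\sim y'$ for $\psi'$. Hence
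\begin{equation}
\cl(\psi',S\setminus F)\le\cl(\psi,S)\qquad\text{for all }S\subseteq P. \tag{2}
\end{equation}
A uniformly random ordering of $P$ induces a uniformly random ordering of $P\setminus F$. So (2) shows that {\it every restriction of a $(w,p)$-tolerant function is $(w,p)$-tolerant}.

{\bf 2.2} Tolerance is much weaker than having small width under all orderings. Take $r=2^a$ data bits and $a$ address bits, each address bit being present in $r$ copies. Let $\varphi$ be 0 if two copies of an address bit disagree, and the addressed data bit otherwise. Putting the data first gives width at least $2^r$. In a random ordering, however, with probability at least $1-a/r$ a copy of every address bit precedes the $a$-th data bit. The width is then at most $3^a2^a+1\le r^3$.

On the other hand, one good ordering is not enough for our purposes. The function $x_1x_2\vee x_3x_4\vee\cdots\vee x_{n-1}x_n$ has width 3 in the natural ordering. Two players holding the odd and the even positions can carry out a weighing by exchanging $O(\log n)$ bits. As set disjointness requires $\Omega(n)$ bits [KN], this function requires $\Omega(n/\log n)$ weighings.

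{\bf 2.3} A sequence of distinct variables is {\it narrow} for $\psi$ if $\cl(\psi,S)\le w$ for each of its initial segments $S$. A function $\psi$ on $\{0,1\}^P$ is {\it ready} if $|P|\ge600m^4$ and at least a fraction $199/200$ of the sequences of $m+1$ distinct variables are narrow. The next lemma is the only place where $p$ matters.

{\bf Lemma 1:} {\it Let $\psi_0$ be a $(w,p)$-tolerant function of at least $600m^4+J(m+1)$ variables. There is a set $F$ of at most $J(m+1)$ variables such that every way of fixing $F$ yields a ready function.}

{\it Proof.} For $0\le j\le J$ let $a_j$ be the fraction of narrow sequences among all sequences of $j(m+1)$ distinct variables. Then $a_0=1$ and $a_J\ge p>(199/200)^J$. Hence $a_{j+1}\ge(199/200)a_j$ for some $j<J$. Initial parts of narrow sequences are narrow. By averaging, there is a narrow sequence of length $j(m+1)$ such that at least a fraction $199/200$ of its extensions by $m+1$ variables are narrow. Let $F$ be its set of variables and apply (2). $\square$

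\section{Trading bits against each other}

We explain the mechanism by example in 3.1 and prove it in general in 3.2.

{\bf 3.1} Let $\psi$ test whether $\sum f(i)x_i\equiv0\pmod 7$. Suppose the three variables of a set $A$ have weights $1,2,4$, and that $x_A=(0,0,0)$. If $f(i)=5$, then a 1 in position $i$ can be traded for the pattern $(1,0,1)$ on $A$:
$$(0,0,0,\,{\bf 1})\ \sim\ (1,0,1,\,{\bf 0}).$$
Such trades can be found without knowing $f$. For $j\in A$ let $U_j$ consist of the variables $i$ whose trade flips $j$. Then the three numbers $H(x_{U_j})$ determine $\psi(x)$.

For a general $\psi$ this conclusion is not justified. After one trade the set $A$ no longer shows the pattern $x_A$, and so the next trade may be unavailable. We must be able to restore $A$, which requires storing its bits elsewhere. Moreover, a small store must suffice for arbitrarily many trades.

{\bf 3.2} Fix a function $\psi$ on $\{0,1\}^P$ and a bitstring $x\in\{0,1\}^P$. A set $T\subseteq P$ {\it absorbs} a variable $i\in P\setminus T$ if there are $y^+,y^-\in\{0,1\}^T$ with
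\begin{equation}
(x_T,{\bf 1})\sim(y^+,{\bf 0})\qquad\text{and}\qquad(x_T,{\bf 0})\sim(y^-,{\bf 1}). \tag{3}
\end{equation}
These are assignments to $T\cup\{i\}$, and the bold entry is the value of $i$. If $y^+$ and $y^-$ can be chosen to agree with $x$ on $T\setminus Q$, we say that $T$ absorbs $i$ {\it within} $Q$. Both notions depend on $x$ only through $x_T$. For instance, if $\psi$ is a cardinality constraint and $x_T=(0,1)$, then $T$ absorbs every other variable, with $y^+=(1,1)$ and $y^-=(0,0)$.

We use the Steinitz lemma in the form proved in [GSe]: {\it vectors of norm at most 1 in a $d$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $d$.}

{\bf Lemma 2:} {\it Let $A,U\subseteq P$ be disjoint, let $|A|=m$, and let $A'\subseteq A$. Assume the following.

(i) For each $i\in U$ there is $y^i\in\{0,1\}^A$ that agrees with $x$ on $A\setminus A'$ and satisfies $(x_A,{\bf 1})\sim(y^i,{\bf 0})$ on $A\cup\{i\}$.

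(ii) Each $j\in A'$ is absorbed by each of $m$ sets $T_{j,1},\ldots,T_{j,m}$. All the sets $T_{j,h}$ are pairwise disjoint and disjoint from $A\cup U$.

Let $R$ be the union of $A$ and all $T_{j,h}$, and put $U_j:=\{i\in U:\ y^i_j\ne x_j\}$. If $z,z'\in\{0,1\}^U$ satisfy $H(z_{U_j})=H(z'_{U_j})$ for all $j\in A'$, then $(x_R,z)\sim(x_R,z')$.}

{\it Proof.} The sets $T_{j,1},\ldots,T_{j,m}$ will serve as a counter with values from $-m$ to $m$. For each of them fix patterns $y^+,y^-$ as in (3) for the variable $j$. The counter has value $h\ge0$ if its first $h$ sets carry their patterns $y^+$ and the others agree with $x$. It has value $-h$ if the same holds with $y^-$ in place of $y^+$.

Let $C:=\{-m,\ldots,m\}^{A'}$. For $u\in\{0,1\}^A$, $\sigma\in C$ and $\zeta\in\{0,1\}^U$, write $[u,\sigma,\zeta]$ for the assignment to $R\cup U$ that has $u$ on $A$, the counter values $\sigma$, and $\zeta$ on $U$. We claim that for $-m\le h<m$ the change
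\begin{equation}
(u_j=1,\ \sigma_j=h)\quad\longleftrightarrow\quad(u_j=0,\ \sigma_j=h+1) \tag{4}
\end{equation}
preserves the equivalence class. For $h\ge0$ apply the first equivalence in (3) to $T_{j,h+1}$. For $h<0$ apply the second one, from right to left, to $T_{j,-h}$. In both cases (1) takes care of the other variables.

Put $v_i:=y^i-x_A$, regarded as a vector in $\{-1,0,1\}^{A'}$. Suppose $\zeta_i=0$ and let $\zeta+e_i$ be $\zeta$ with this bit set to 1. Whenever $\sigma$ and $\sigma+v_i$ both lie in $C$, we have
\begin{equation}
[x_A,\sigma,\zeta+e_i]\ \sim\ [y^i,\sigma,\zeta]\ \sim\ [x_A,\sigma+v_i,\zeta]. \tag{5}
\end{equation}
The first step is (i). The second applies (4) once to each $j$ with $y^i_j\ne x_j$.

The $j$-th entry of $v_i$ is $1-2x_j$ if $i\in U_j$, and 0 otherwise. So the hypothesis on $z,z'$ says that the vectors $(z_i-z'_i)v_i$, taken over all $i$ with $z_i\ne z'_i$, sum to zero. By the Steinitz lemma for the maximum norm, these $i$ can be ordered so that all partial sums lie in $C$. Change $z$ into $z'$ bit by bit in this order, using (5) forwards or backwards. The counters run through the partial sums and end at 0. Thus $[x_A,0,z]\sim[x_A,0,z']$. $\square$

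Note that $|R|\le m+\sum|T_{j,h}|$ does not grow with $U$.

\section{Compressing $\Mod(\varphi)$ and $\Mod(\varphi,k)$}

We shall question an unknown bitstring $x$ until $\varphi(x)$ is known. Each possible record of answers will be one weighted row.

{\bf 4.1} A {\it literal} is a pair $(i,b)$ with $b\in\{0,1\}$. It is {\it true} if $x_i=b$. To {\it scan} a list of distinct literals means to read their variables, in the order of the list, until a true literal is met or the list ends. A scan has at most $2n+1$ outcomes, and each outcome says precisely that certain bits have certain values.

A scan may read many bits, but its outcome can be found with $O(\log n)$ weighings. Indeed, two weighings give the number of true literals in any initial part of the list, and binary search does the rest.

Absorbing sets need not exist; consider a cardinality constraint and the bitstring $x=(0,\ldots,0)$. The following claim says that a failed attempt to find one reveals many bits. We call its procedure a {\it search}, and prove the claim in Section 5.

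\begin{itemize}
\item[(6)] Let $\psi$ be a ready function on $\{0,1\}^P$ and let $N:=|P|$. Suppose some bits of $x$ have been read. Let $Q\subseteq P$ be a set of more than $N/16$ unread variables, and let $Z\subseteq P$ satisfy $|Z|\le2m^3$. Then at most $m$ scans lead to one of two results.

{\it Failure:} At least $2N/(m+1)$ previously unread variables of $P$ have been read.

{\it Success:} We obtain a set $T\subseteq P\setminus Z$ of $m$ variables, all of them read, such that $\cl(\psi,T)\le w$ and $T$ absorbs within $Q$ all but at most $N/16$ members of $Q$.
\end{itemize}

{\bf 4.2} All implied constants below are absolute.

{\bf Theorem:} {\it Let $\varphi:\{0,1\}^n\to\{0,1\}$ be $(w,p)$-tolerant and put $s:=\max(n,w,1/p)$.

(a) There is a deterministic adaptive strategy that finds $\varphi(x)$, for every $x$, with $O(\log^5s)$ weighings. This also holds if $\varphi$ takes values in an arbitrary finite set.

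(b) The cube $\{0,1\}^n$ is a disjoint union of $2^{O(\log^5s)}$ weighted rows on each of which both $\varphi$ and $H$ are constant. In particular $\Mod(\varphi)$ and all $\Mod(\varphi,k)$ are disjoint unions of some of these rows. Each row has $O(\log n)$ wildcards, with weights between $0$ and $2^{O(\log^2s)}$. Given $w$, $p$ and a BDD $B$ of $\varphi$ in any ordering, the rows can be calculated in time $2^{O(\log^5s)}|B|^{O(1)}$.

(c) The cube is also a disjoint union of $2^{O(\log^5s+w\log^2n)}$ many 01g-rows on each of which $\varphi$ and $H$ are constant.}

{\it Proof.} The questioning proceeds in rounds. Before each round we have a set $P_0$ of variables about which nothing has been asked, and a restriction $\psi_0$ of $\varphi$ to these variables, such that
\begin{equation}
\varphi(x)=\psi_0(x_{P_0})\quad\text{for all $x$ consistent with the answers so far.} \tag{7}
\end{equation}
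Initially $\psi_0=\varphi$. If $|P_0|<600m^4+J(m+1)$, we read all of $P_0$ and stop. Otherwise the round has four steps.

{\it Step 1: Getting ready.} By 2.1 the function $\psi_0$ is $(w,p)$-tolerant. Read the set $F$ of Lemma 1 and fix it accordingly. This gives a ready function $\psi$ on $P:=P_0\setminus F$. Put $N:=|P|$. For the rest of the round, equivalence refers to this $\psi$, even as more bits get read.

Steps 2 and 3 consist of searches. If at least $N/4$ variables of $P$ have been read when a search is about to begin, the round is cut short. In that case we fix all read variables to their values, which preserves (7), and start the next round. So every search begins with more than $3N/4$ unread variables.

{\it Step 2: Building the counters.} Search repeatedly, each time letting $Q$ be the set of all unread variables of $P$, and $Z$ the union of the sets found so far in this round. Stop after $2m^2$ successes. We then have pairwise disjoint read sets $T_1,\ldots,T_{2m^2}$.

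Let $G$ be the set of variables absorbed by at least $m^2$ of them. A variable that is still unread belonged to $Q$ in every search. So each $T_h$ fails to absorb at most $N/16$ of the unread variables. An unread variable outside $G$ is missed by more than $m^2$ of the sets $T_h$. By double counting, at most $N/8$ unread variables lie outside $G$.

{\it Step 3: Finding the weights.} Search repeatedly, now with $Z:=\bigcup T_h$ and with $Q$ the set of unread members of $G$. Note that $|Z|=2m^3$ and $|Q|>5N/8$. Stop at the first success and call the resulting set $A$. With $Q$ as in this last search, put $A':=A\cap Q$. Let $U$ consist of those members of $Q$ that are still unread and are absorbed by $A$ within $Q$. At most $N/8+N/16$ unread variables lie outside $U$.

The hypotheses of Lemma 2 now hold. The set $U$ is unread, hence disjoint from $A$ and all $T_h$, and $A$ avoids $Z$. Condition (i) holds by the definition of $U$; we take $y^i$ to be the lexicographically first admissible pattern. As to (ii), each of the at most $m$ variables in $A'$ lies in $G$. So we can greedily allot to each of them $m$ sets $T_h$ that absorb it, using no set twice.

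{\it Step 4: Weighing.} Weigh $U$ and all sets $U_j$ with $j\in A'$. By some fixed rule choose $z\in\{0,1\}^U$ having the same Hamming-weights on these sets. All variables of the set $R$ in Lemma 2 have been read. Therefore, by Lemma 2 and (1), replacing $x_U$ by $z$ does not change the value of $\psi$. We fix $U$ to $z$ and all read variables to their values. The resulting restriction of $\varphi$ satisfies (7), and the round is complete.

{\it The cost.} Each round leaves at most $3N/4$ variables, so there are $O(\log n)$ rounds. By (6), at most $(m+1)/2$ searches fail in a round, and at most $2m^2+1$ succeed. Hence a round uses at most $J(m+1)$ single bits, $3m^3$ scans and $m+1$ weighings. At the very end $O(L^4)$ bits are read. By 4.1 the total number of weighings needed is
$$O(\log n)\cdot O(L^2+L^3\log n)+O(L^4)=O(L^5).$$
This proves (a).

For (b) we record only the outcome of each scan. A round has at most
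$$2^{J(m+1)}\,(2n+1)^{3m^3}\,(n+1)^{m+1}=2^{O(L^4)}$$
outcomes, so there are $2^{O(L^5)}$ complete records. The sets of bitstrings producing the various records partition the cube, and $\varphi$ is constant on each by (7).

Consider one record. Every variable was either read or belongs to the set $U$ of exactly one round. Since each $U$ was weighed, the record determines $H(x)$. Number the sets weighed in one round as $U_0=U,U_1,\ldots,U_d$, where $d\le m$, and let $t_0,\ldots,t_d$ be the answers. By the uniqueness of expansions in base $n+1$, these answers amount to the single weighted wildcard
$$\sum_{i\in U}f(i)x_i=\sum_{j=0}^dt_j(n+1)^j,\qquad\text{where}\quad f(i):=\sum_{j:\ i\in U_j}(n+1)^j .$$
So the record describes a weighted row of the stated kind.

As to the running time, an equivalence is tested by restricting $B$ in two ways and comparing the results, which takes polynomial time [K]. The choices in Lemma 1, in Steps 2 and 3, and in Section 5 can be made by inspecting all sequences of $O(L^2)$ literals. This takes $2^{O(L^3)}$ tests per choice. Dynamic programming over the at most $(n+1)^{m+1}$ vectors of partial Hamming-weights yields the possible answers in Step 4, along with a string $z$ for each. Traversing all records therefore takes time $2^{O(L^5)}|B|^{O(1)}$. This proves (b).

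For (c), suppose that $y^i\sim y^{i'}$ on $A$. By (1) each of these two patterns is admissible for both $i$ and $i'$, so our lexicographic choice gives $y^i=y^{i'}$. Since $\cl(\psi,A)\le w$, the map $i\mapsto y^i$ splits $U$ into at most $w$ groups. Each $U_j$ is a union of groups. In Step 4 we may thus weigh every group separately. The groups are disjoint, so each record now describes a 01g-row. The bound on the number of records grows by a factor $(n+1)^{O(w\log n)}$. $\square$

{\bf 4.3} Applying the Theorem to the nodes of a BDD, and not just to its output, gives a characterization.

{\bf Corollary 1:} {\it For a sequence of functions $\varphi_n:\{0,1\}^n\to\{0,1\}$ the following are equivalent.

(i) The BDD's of $\varphi_n$ have size $2^{(\log n)^{O(1)}}$, uniformly over all orderings.

(ii) Uniformly over all sets $S$ of variables, $(\log n)^{O(1)}$ weighings of $y\in\{0,1\}^S$ determine the subfunction $\varphi_n(y,\cdot)$.}

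{\it Proof.} Assume (i), and let $\chi$ map $y\in\{0,1\}^S$ to its equivalence class. By (1) we have $\cl(\chi,S')\le\cl(\varphi_n,S')$ for all $S'\subseteq S$. So part (a) of the Theorem applies to $\chi$ with $p=1$. Conversely, $q$ weighings have at most $(n+1)^q$ outcomes, and this bounds $\cl(\varphi_n,S)$. $\square$

Next we replace the cardinality constraint of [WS] by any tolerant one. By 2.2, such a constraint may have an exponential BDD in the ordering of the function with which it is to be intersected.

{\bf Corollary 2:} {\it Let $B$ and $B'$ be BDD's, in unrelated orderings, of Boolean functions $\varphi$ and $\varphi'$ of $n$ variables. Suppose $\varphi$ is $(w,p)$-tolerant for given $w,p$, and put $s:=\max(n,w,1/p)$. Then all numbers $|\Mod(\varphi\wedge\varphi',k)|$ can be calculated in time $2^{O(\log^5s)}(|B|+|B'|)^{O(1)}$.}

{\it Proof.} Calculate the rows of part (b). By remembering one partial sum per wildcard, each row gets a BDD of size $2^{O(L^3)}$ in the ordering of $B'$. Intersect it with $B'$ and count the models. Add the counts over the rows that make up $\Mod(\varphi,k)$. $\square$

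In the last corollary, $x$ is viewed as a subset of $\{1,\ldots,n\}$ whose elements arrive one at a time.

{\bf Corollary 3:} {\it Suppose a deterministic one-pass algorithm with $c\ge\log n$ bits of memory computes the total function $\varphi$ from the elements of $x$. It suffices that, for a fraction $2^{-c}$ of the orderings of $\{1,\ldots,n\}$, it is correct on all sets presented in that order. Then a deterministic nonuniform algorithm computes $\varphi(x)$ from any stream of insertions and deletions with net result $x$, using $O(c^5)$ passes and $O(c^5\log n)$ bits.}

{\it Proof.} Take an ordering on which the algorithm is correct. Two subsets of an initial segment that lead to the same memory content are equivalent. So $\varphi$ is $(2^c,2^{-c})$-tolerant. Each weighing of part (a) takes one pass with a counter modulo $n+1$, and we store all answers. $\square$

\section{How to find absorbing sets}

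It remains to prove (6). In 5.1 we show that a random set carrying random bits absorbs most of $Q$. The actual bits of $x$ are not random, and 5.2 deals with that.

{\bf 5.1} Let $\psi,P,N,Q,Z$ be as in (6). Define a distribution $\nu$ on literals $(i,b)$ as follows. The variable $i$ is uniform in $P$. If $i$ was read before the search began, then $b:=x_i$. Otherwise $b$ is a fair random bit. The distribution $\nu$ stays fixed during the search.

Call a sequence $\tau=((i_1,b_1),\ldots,(i_m,b_m))$ {\it proper} if its variables are distinct and the set $T:=\{i_1,\ldots,i_m\}$ satisfies $T\cap Z=\emptyset$ and $\cl(\psi,T)\le w$. For proper $\tau$ let $(b_1,\ldots,b_m)$ play the role of $x_T$, and define the {\it defect}
$$d(\tau):=\frac1N\,\bigl|\{i\in Q:\ T\text{ does not absorb $i$ within }Q\}\bigr|.$$
Members of $T$ count as not absorbed. For improper $\tau$ put $d(\tau):=|Q|/N$.

{\bf Lemma 3:} {\it If the $m$ literals of $\tau$ are drawn independently from $\nu$, then the expected defect is at most $1/50$.}

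{\it Proof.} Draw one more literal $(i_{m+1},b_{m+1})$ and put $S:=\{i_1,\ldots,i_{m+1}\}$. The expected defect is the probability that $i_{m+1}\in Q$ and that either $\tau$ is improper or $T$ does not absorb $i_{m+1}$ within $Q$. Whenever this happens, at least one of three cases occurs.

{\it Case 1:} Two of the $m+1$ variables coincide, or $T$ meets $Z$. The probability is at most
$$\frac1N\left(\binom{m+1}2+2m^4\right)\le\frac{3m^4}N\le\frac1{200}.$$

{\it Case 2:} The variables are distinct, but their sequence is not narrow. As $\psi$ is ready, the probability is at most $1/200$.

{\it Case 3:} The variables are distinct, $\cl(\psi,S)\le w$, and $i_{m+1}$ is a member of $Q$ that $T$ does not absorb within $Q$.

Condition on a set $S$ of size $m+1$ with $\cl(\psi,S)\le w$, and on the bits drawn for $S\setminus Q$. Since $Q$ is unread, the bits on $S\cap Q$ form a uniformly random string $y$. Independently of $y$, the variable $i_{m+1}$ is uniform in $S$. Group the strings in $\{0,1\}^{S\cap Q}$ by the equivalence class of the resulting assignment to $S$. There are at most $w$ groups; let $\rho_1,\rho_2,\ldots$ be their densities.

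Call $i\in S\cap Q$ {\it frozen} if all strings in the group of $y$ have the same $i$-th bit. A group of density $\rho$ has at most $\log(1/\rho)$ frozen variables. So the expected number of frozen variables is at most
$$\sum_h\rho_h\log(1/\rho_h)\le\log w .$$
Hence $i_{m+1}$ is frozen with probability at most $(\log w)/(m+1)$.

If $i_{m+1}\in Q$ is frozen for neither value of $b_{m+1}$, then both equivalences in (3) can be realized without changing a bit outside $Q$. Thus in Case 3 the variable $i_{m+1}$ is frozen for at least one value of $b_{m+1}$. This bit is fair, and Case 3 does not depend on it. So Case 3 has probability at most $2(\log w)/(m+1)\le1/100$.

The three bounds add up to $1/50$. $\square$

{\bf 5.2} We now choose $m$ literals one at a time, all of them {\it true} for $x$. Suppose $t<m$ literals have been chosen. Let $E_t$ be the expected defect when they are completed by $m-t$ independent literals from $\nu$. By Lemma 3, $E_0\le1/50$.

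List those literals in the support of $\nu$ which, if chosen next, would give
\begin{equation}
E_{t+1}\le\Bigl(1+\frac1m\Bigr)E_t . \tag{8}
\end{equation}
The $\nu$-average of the possible values of $E_{t+1}$ is $E_t$. By Markov's inequality the list has $\nu$-measure at least $1/(m+1)$; if $E_t=0$, it has measure 1. Scan the list, and choose the true literal that the scan finds.

Suppose that some scan finds none. The literals in the support of $\nu$ whose variables were read before the search are true. So the list involves only variables that were unread at that time, and each of its literals has measure $1/(2N)$. No variable occurs twice in the list, since one of its two literals is true. Hence at least $2N/(m+1)$ previously unread variables have been read. This is Failure.

Otherwise we obtain a sequence $\tau$ of $m$ true literals whose variables have all been read. By (8),
$$d(\tau)=E_m\le\Bigl(1+\frac1m\Bigr)^mE_0<\frac3{50}<\frac1{16}.$$
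Since $|Q|/N>1/16$, the sequence $\tau$ is proper. Its set $T$ therefore has all the properties required for Success. This establishes (6) and completes the proof of the Theorem.

\section{Lower bounds}

Both examples in this Section have small width under {\it all} orderings.

{\bf 6.1} The exponential dependence on $w$ in part (c) is unavoidable, as the constant weight codes of Graham and Sloane [GSl] show. Let $n=w$ and $k=\lfloor w/2\rfloor$, and let $\varphi$ test whether $\sum i\,x_i\equiv c\pmod w$. Every ordering has width at most $w$. For a suitable $c$ there are at least $\binom wk/w$ many $k$-models. No two of them differ by swapping a 0 with a 1, whereas every 01g-row with more than one member contains such a pair. So $\Mod(\varphi,k)$ requires $2^{w-O(\log w)}$ many 01g-rows.

{\bf 6.2} With weights allowed, the number of rows still cannot be made polynomial. Split $n=r4^r$ variables into $r$ blocks of size $4^r$, and let $\varphi_r$ say that every block has even Hamming-weight. Every ordering has width at most $2^r\le n$.

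{\bf Proposition:} {\it Every representation of $\Mod(\varphi_r)$ as a union of weighted rows, disjoint or not and with integer weights of any size, has $2^{\Omega(\log^2n)}$ rows.}

{\it Proof.} Let $r$ be large and put $M:=2^{\lfloor r/2\rfloor}$. We show that a weighted row contained in $\Mod(\varphi_r)$ has density $\rho\le2M^{-r}$ in the cube. As $\Mod(\varphi_r)$ has density $2^{-r}$ and $r=\Theta(\log n)$, this suffices. We may assume $\rho\ge2^{-r^2}$.

Adding up the conditions of the row with rapidly growing integer multipliers, we can write the row as $\{x:\ a\cdot x=t\}$ with $a\in\Z^n$ and $t\in\Z$. We use the Fourier approach to such sets, as in [H]. Write $e(u):=\exp(2\pi\sqrt{-1}\,u)$, and let $\|y\|$ be the Euclidean distance from $y\in\R^n$ to $\Z^n$. Let $c_1,\ldots,c_r$ be the indicator vectors of the blocks and put $c_0:=0$. Since $c_j\cdot x$ is even throughout the row,
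$$\rho=\int_0^1e(-\theta t)\prod_{i=1}^n\frac{1+e(\theta a_i-c_{j,i}/2)}2\,d\theta\qquad(0\le j\le r).$$
From $|\cos\pi u|\le\exp(-u^2)$ for $|u|\le1/2$ we get
\begin{equation}
\rho\le\int_0^1\exp\bigl(-\|\theta a-c_j/2\|^2\bigr)\,d\theta . \tag{9}
\end{equation}
For each $j\ge1$ this yields a real $\theta_j$ with $\|\theta_ja-c_j/2\|\le r$. For $j=0$ it shows that $\Theta:=\{\theta\in\R/\Z:\ \|\theta a\|\le r\}$ has measure at least $\rho-\exp(-r^2)\ge\rho/2$. It thus suffices to show that the $M^r$ translates
$$\Theta+\frac1M\sum_{j=1}^rh_j\theta_j\qquad\bigl(h\in\{0,\ldots,M-1\}^r\bigr)$$
are pairwise disjoint.

If two of them meet, there is a nonzero $g\in\Z^r$ with all $|g_j|<M$ and $\|\frac1M\sum g_j\theta_ja\|\le2r$. Write $g=2^vg'$, where $g'\in\Z^r$ has an odd entry. Multiplication by the integer $M/2^v$ gives $\|\sum g'_j\theta_ja\|\le2rM$. By the choice of the $\theta_j$ and the triangle inequality,
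$$\Bigl\|\sum_{j=1}^rg'_jc_j/2\Bigr\|\le(2r+r^2)M .$$
But a block with odd $g'_j$ has $4^r$ coordinates at distance $1/2$ from $\Z$. So the left side is at least $2^{r-1}$, which is impossible for large $r$. $\square$

The best exponent of $\log s$ in part (b) therefore lies between 2 and 5. We leave its value open.

\section*{References}
\begin{enumerate}
\item[{[BMS]}] J. Balogh, R. Morris, W. Samotij, Independent sets in hypergraphs, J. Amer. Math. Soc. 28 (2015) 669--709.
\item[{[CSZ]}] A. de Colnet, S. Szeider, T. Zhang, Compilation and fast model counting beyond CNF, arXiv:2502.00434.
\item[{[EW]}] F. Eisenbrand, R. Weismantel, Proximity results and faster algorithms for integer programming using the Steinitz lemma, SODA 2018.
\item[{[FMSSS]}] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina, On distributing symmetric streaming computations, ACM Trans. Algorithms 6 (2010).
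\item[{[G]}] S. Ganguly, Lower bounds on frequency estimation of data streams, CSR 2008.
\item[{[GSe]}] V.S. Grinberg, S.V. Sevast'yanov, Value of the Steinitz constant, Funct. Anal. Appl. 14 (1980) 125--126.
\item[{[GSl]}] R.L. Graham, N.J.A. Sloane, Lower bounds for constant weight codes, IEEE Trans. Inform. Theory 26 (1980) 37--43.
\item[{[H]}] G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, Period. Math. Hungar. 8 (1977) 197--211.
\item[{[K]}] D.E. Knuth, The Art of Computer Programming, Volume 4A, Section 7.1.4, Addison-Wesley 2011.
\item[{[KN]}] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press 1997.
\item[{[KP]}] J. Kallaugher, E. Price, Separations and equivalences between turnstile streaming and linear sketching, STOC 2020, arXiv:1905.02358.
\item[{[LNW]}] Y. Li, H.L. Nguyen, D.P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, STOC 2014.
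\item[{[RRS]}] V. R\"odl, A. Ruci\'nski, E. Szemer\'edi, A Dirac-type theorem for 3-uniform hypergraphs, Combin. Probab. Comput. 15 (2006) 229--251.
\item[{[S]}] M. Szegedy, Functions with bounded symmetric communication complexity, programs over commutative monoids, and ACC, J. Comput. System Sci. 47 (1993) 405--423.
\item[{[ST]}] D. Saxton, A. Thomason, Hypergraph containers, Invent. Math. 201 (2015) 925--992.
\item[{[TT]}] P. Tesson, D. Th\'erien, Complete classifications for the communication complexity of regular languages, Theory Comput. Syst. 38 (2005) 135--159.
\item[{[We]}] I. Wegener, Branching Programs and Binary Decision Diagrams, SIAM 2000.
\item[{[WS]}] M. Wild, Y. Semegni, Compression with wildcards: All $k$-models of a Binary Decision Diagram, arXiv:1703.08511.
\end{enumerate}

\end{document}
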